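# Too Sparse to Axe: Spurious States That Resist Every Order-Induction Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Induction axioms can eliminate spurious infinite counter-models of first-order verification conditions. Elad and Shoham showed that in the Ordered Self-Cycle (OSC) fragment, finitely many such axioms capture both finite-domain and well-founded semantics. We prove a general limit on this method.

Call a structure *resistant* if its theory is consistent with all first-order induction axioms, in both directions, for a fresh total order without arithmetic. We show that a structure is resistant if and only if every ball of its Gaifman graph is resistant. We deduce that every structure whose Gaifman graph contains no subdivided infinite clique is resistant. Suppose that a sentence uses its order only positively and has such a model in which the order is partial. Then it remains satisfiable when totality and the entire induction schema are added, even if it has no finite model.

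We also show that induction refutes no satisfiable order-free sentence of two-variable logic with counting. For conjunctions of such sentences with single-sorted universal OSC formulas, the finite axiom set of Elad and Shoham is incomplete, but it already refutes everything that the entire schema refutes.

## 1 Introduction

A first-order verification condition (VC) may have counter-models that correspond to no state of the system, such as an infinite heap or an infinite descending sequence of rounds. Elad and Shoham [7] proposed to exclude these models using induction over an abstract order. Under well-founded semantics, it is sound to assert that every non-empty definable set has a minimal element. Under finite-domain semantics, it is also sound to assert that it has a maximal one. They proved that for their Ordered Self-Cycle (OSC) fragment a computable finite set of such axioms is complete. Their tool also succeeds on many examples outside OSC.

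It is natural to ask how much more the method could prove with richer induction formulas, more refinement rounds, or an order added to a sort that had none. Trakhtenbrot's theorem [16] rules out completeness for all of first-order logic (FOL), but it says nothing about a given VC or about a decidable fragment. Individual counting principles are known to be independent of induction, most notably the pigeonhole principle [1, 2, 13]. A general criterion is known when the induction formulas are essentially existential [15]. We are not aware of an earlier criterion of comparable scope for the full schema.

In this paper we give such a criterion. Whether the theory of a structure can be refuted by order induction depends only on the balls of finite radius in its Gaifman graph. For example, if all these balls are finite, then no induction axioms refute the theory. This covers infinite lists and trees with consistent back pointers, tilings of the plane, and Cayley graphs of finitely generated groups. The proof cuts a large ball out of the structure and closes up its boundary in a way that formulas of bounded quantifier rank cannot detect.

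**Contributions.** All our results concern finite vocabularies and induction over an order with no built-in arithmetic.

- We prove that a structure resists induction if and only if all its balls do (Theorem 5.1).
- We prove that a structure resists induction whenever its Gaifman graph contains no subdivided infinite clique (Theorem 6.1). Among graph classes closed under topological minors this condition is exact. It yields counter-models that survive all induction axioms under both semantics of [7] (Corollary 6.3).
- We show that induction refutes no satisfiable sentence in several order-free fragments that lack the finite-model property. These include $C^2$, two-variable logic with counting (Theorem 7.1).
- We show that for single-sorted universal OSC formulas conjoined with order-free $C^2$ sentences, the finite axiom set of [7] is as strong as the full schema, although both are incomplete. Refutability by induction is decidable for these conjunctions (Theorem 7.2).

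Section 2 explains the construction on an example, and Section 3 recalls the tools we need. Sections 4–7 contain the results and their proofs. Section 8 compares them with earlier work, and Section 9 lists what remains open.

## 2 Overview

### 2.1 Running Example: A Heap without Leaves

Consider a heap in which every internal node has two distinct children whose parent pointers lead back to it. We want to verify that some node is not internal. The negated VC is

$$\forall x.\ \mathit{parent}(\mathit{left}(x))\approx x\ \wedge\ \mathit{parent}(\mathit{right}(x))\approx x\ \wedge\ \mathit{left}(x)\not\approx \mathit{right}(x).\tag{1}$$

It has no finite model, since $\mathit{parent}$ would be surjective but not injective. The infinite binary tree is a spurious counter-model. Once a total order $\prec$ is added, the only restriction of OSC that (1) violates is the ban on nested terms.

If the specification also said $\forall x.\ x\prec\mathit{left}(x)$, then the existence of a maximal element would refute it. But that assumption excludes cyclic heaps, and finiteness does not justify it. Without it, we will see that (1) is consistent with all induction axioms.

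### 2.2 Closing Up an Infinite Counter-Model

Cut the tree at a large level and order the result arbitrarily. This finite structure satisfies induction, but its last level lacks children. We repair it in two steps.

*Stacking.* Fix a width $w$. For any $k$, some two bands of $w$ consecutive levels satisfy the same sentences of quantifier rank $k$. Take one copy of the tree up to the second band, and $2^k$ copies of the section from the first band to the second. There are now $2^k+1$ bands that lack children and $2^k$ bands that lack parents. Sentences of rank $k$ cannot distinguish these two collections. In a suitable limit as $k$ grows, they become isomorphic.

*Gluing.* Identify the two collections along the isomorphism. Now every node has its children, so (1) holds. No finite structure has such an isomorphism. However, deleting any one of the $w$ glued levels leaves a definable part of the unglued structure, where induction holds. When $w$ is large compared with an induction formula, the formula cannot inspect all $w$ levels, so its axioms remain true. Compactness then gives a model of all the axioms.

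### 2.3 From Balls to Fragments

The construction uses finiteness only to know that the truncated tree satisfies induction. It can therefore be applied when the balls are infinite but themselves resist induction. By alternately passing to a ball and deleting an element, we find a subdivided infinite clique in every structure that does not resist. The results on fragments follow by reducing satisfiability to models without such a subgraph.

## 3 Background

**First-order logic.** Vocabularies are finite and have no nullary relation symbols. Structures are single-sorted (see Remark 4.6), and *definable* means definable with parameters. When discussing substructures and distances, we identify functions and constants with their graphs. Every non-empty subset $Y$ of a structure $A$ then induces a substructure $A[Y]$.

We write $A\equiv B$ for elementary equivalence, and $A\equiv_k B$ for agreement on sentences of quantifier rank at most $k$. For totally ordered structures, the *ordered sum* $A+B$ is the disjoint union with $A$ placed before $B$, and $n\cdot A$ is the sum of $n$ copies of $A$. We use the following standard facts for relational vocabularies [3, 5].

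- **(F1)** The relation $\equiv_k$ has finitely many classes, each defined by a sentence. It is preserved by disjoint unions and ordered sums. Both statements also hold with distinguished elements.
- **(F2)** If $m,n\ge 2^k$, then $m\cdot A\equiv_k n\cdot A$. For $k\geq 1$, a disjoint union is $\equiv_k$-equivalent to the sub-union that keeps $k$ summands from each $\equiv_k$-class, or all of them if there are fewer.
- **(F3)** (Keisler–Shelah.) If $A\equiv B$, then $A$ and $B$ have isomorphic ultrapowers by a common ultrafilter.

**Locality.** The *Gaifman graph* of a structure joins two distinct elements when they occur together in a tuple of some relation. The set $B_r(\bar a)$ consists of the elements at distance at most $r$ from an entry of $\bar a$. A *ball* of $A$ is a substructure $A[B_r(a)]$ with $a\in A$ and $r\in\mathbb N$.

A formula $\theta(\bar x)$ is *$r$-local* if its truth value at $\bar a$ is always the same in $A$ and in $A[B_r(\bar a)]$. A *basic local sentence* of radius $r$ asserts that there are $s$ elements, at pairwise distance greater than $2r$, that satisfy an $r$-local formula $\theta(x)$. We call these elements *witnesses*.

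- **(F4)** If $B_r(\bar a)\subseteq Y$, then $B_r(\bar a)$ is the same in $A$ and in $A[Y]$, since any tuple that meets $B_{r-1}(\bar a)$ lies in $B_r(\bar a)$. Hence $\bar a$ satisfies the same $r$-local formulas in both structures.
- **(F5)** (Gaifman [9].) Every formula of quantifier rank at most $q$ is equivalent to a Boolean combination of local formulas and basic local sentences, all of radius at most $7^q$. This bound does not depend on the vocabulary.

**Induction axioms.** The sentences $\mathtt{po}[\prec]$ and $\mathtt{to}[\prec]$ say that $\prec$ is a strict partial order and a strict total order, respectively. Following [7], for a formula $\psi(x,\bar y)$ we put

$$\xi_{\min}[\psi]\ \triangleq\ \forall\bar y.\ (\exists x.\,\psi(x,\bar y))\to\exists x.\ \psi(x,\bar y)\wedge\forall z.\ (z\prec x\to\neg\psi(z,\bar y)).$$

The axiom $\xi_{\max}[\psi]$ is the same with the order reversed. The theory $\mathtt{Ind}[\prec]$ consists of $\mathtt{to}[\prec]$ and both axioms for every formula of the vocabulary at hand. It contains every induction axiom that [7] allows under either semantics.

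## 4 Structures That Resist Induction

In this section we define resistance and relate it to refutability of VCs. We use $<$ for a fresh order symbol and reserve $\prec$ for an order that occurs in the specification.

**Definition 4.1 (Resistance).** A totally ordered structure $(N,<)$ is *inductive* if it satisfies $\mathtt{Ind}[<]$, that is, if every non-empty definable subset has a least and a greatest element. A structure $M$ is *resistant* if some $N\equiv M$ has an inductive expansion $(N,<)$.

**Lemma 4.2.** *Inductive structures are closed under adding definable relations, dropping relations other than the order, taking non-empty definable substructures, and taking finite ordered sums.*

*Proof.* The first three operations create no new definable sets. Consider a subset of $N_1+N_2$ defined by a formula of rank $k$. By (F1), membership of an element of $N_i$ depends only on its rank-$k$ type in $N_i$ over the parameters that lie in $N_i$. So the set meets each $N_i$ in a definable subset of $N_i$. ∎

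**Lemma 4.3 (Definable Orders).** *Let $\prec$ be a definable strict partial order in an inductive structure $(N,<)$. Then every non-empty definable set has a $\prec$-minimal and a $\prec$-maximal element. Moreover, $\prec$ extends to a definable total order.*

*Proof.* Let $S$ be non-empty and definable. For $t\in S$ put $S_t=\{s\in S\mid s\le t\}$. Suppose that some $S_t$ has no $\prec$-minimal element, and take the least such $t$. Then $t\neq\min S$, so $S_t=S_{t'}\cup\{t\}$, where $t'$ is the greatest element of $S$ below $t$. Let $m$ be $\prec$-minimal in $S_{t'}$. If $t\prec m$, then $t$ is minimal in $S_t$ by transitivity. Otherwise $m$ is minimal in $S_t$. Both cases are contradictory, so $S=S_{\max S}$ has a minimal element. The argument for maximal elements is symmetric.

For the extension, put $I(x)=\{z\mid z\preceq x\}$. Distinct elements have distinct sets $I(x)$. For $x\neq y$, let $x\prec' y$ if the $<$-greatest element of $I(x)\mathbin{\triangle}I(y)$ lies in $I(y)$. This lexicographic comparison is a definable total order. If $x\prec y$, then $I(x)\subsetneq I(y)$, and so $x\prec'y$. ∎

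For an infinite structure $M$ and $b\in M$, we define a structure $M\ominus b$ on the domain $M\setminus\{b\}$. For each relation $R$ and each proper subset $J$ of its argument positions, it has a relation $R_J$. This relation holds of the tuples that belong to $R$ once $b$ is inserted at the positions in $J$. The Gaifman graph of $M\ominus b$ is that of $M$ with $b$ deleted.

**Lemma 4.4 (Closure Properties).**

1. *Finite structures are resistant, and so are ultraproducts and finite disjoint unions of resistant structures.*
2. *Definable expansions and non-empty definable substructures of a resistant structure are resistant.*
3. *If $M\ominus b$ is resistant, then so is $M$.*

*Proof.* Part 1 follows from Łoś's theorem, (F1) and Lemma 4.2.

For part 2, (F3) shows that a resistant structure has an elementary extension with an inductive order. Interpret the same definitions in that extension and apply Lemma 4.2.

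For part 3, take an inductive $(N',<)$ with $N'\equiv M\ominus b$. Add a new greatest element in the role of $b$. Rebuild each relation $R$ from the relations $R_J$, copying the truth value of $R(b,\dots,b)$ from $M$. Every formula about the resulting structure translates to one about $(N',<)$, by distinguishing which variables denote the new element. On order-free sentences this translation agrees with the one from $M$ to $M\ominus b$. So the result is inductive, and its reduct is elementarily equivalent to $M$. ∎

A sentence is *positive* if it is in negation normal form and contains no negated $\prec$-atom. Sentences without $\prec$ count as positive. Over total orders every sentence has a positive equivalent, obtained by replacing $t\not\prec t'$ with $t\approx t'\vee t'\prec t$.

**Claim 4.5.** *Let $\varphi$ be positive. Then $\{\varphi\}\cup\mathtt{Ind}[\prec]$ is satisfiable if and only if $\varphi\wedge\mathtt{po}[\prec]$ has a resistant model.*

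*Proof.* A model of $\mathtt{Ind}[\prec]$ is resistant, since $<$ can be interpreted as $\prec$. Conversely, take an inductive $(N,<)$ that satisfies $\varphi\wedge\mathtt{po}[\prec]$. Replace $\prec$ by a definable total extension. Positivity preserves $\varphi$, and the first part of Lemma 4.3 gives $\mathtt{Ind}[\prec]$. ∎

**Remark 4.6.** In a model of $\mathtt{Ind}[\prec]$, Skolem functions can be defined by choosing least witnesses. Skolemizing or introducing derived relations before instantiating the axioms therefore gains nothing. A many-sorted sentence is handled by encoding sorts as unary predicates and then restricting the total extension to the sort of $\prec$.

## 5 Locality of Resistance

This section proves our main theorem.

**Theorem 5.1 (Locality).** *A structure over a finite vocabulary is resistant if and only if all its balls are resistant.*

### 5.1 Setting Up the Construction

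The main case is a connected structure $M$ that is not itself a ball and whose balls are all resistant. Fix such an $M$, and mark an element $a$ with a fresh unary predicate. The balls around $a$ remain resistant by Lemma 4.4(2). Let $\Sigma$ be the resulting relational vocabulary. Unless stated otherwise, distances refer to the $\Sigma$-relations only.

The *level* of an element is its distance from $a$. Every level in $\mathbb N$ occurs, and every tuple of a relation lies within two consecutive levels.

Fix a sentence $\varphi$ that is true in $M$, and a number $q\ge1$ that is at least its quantifier rank. Put

$$r=7^q,\qquad w=q(2r+1)+1.$$

By (F5), $\varphi$ is equivalent to a Boolean combination of basic local sentences of radius at most $r$. Let $\Theta$ be the set of local formulas $\theta(x)$ of those basic sentences that are false in $M$. Each $\theta\in\Theta$ is satisfied on only finitely many levels, since otherwise there would be enough witnesses far apart. We can therefore fix $h$ such that $B_h(a)$ contains

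- every element of $M$ that satisfies some $\theta\in\Theta$, and
- a set of witnesses for each of the basic sentences that are true in $M$.

**Definition 5.2 (Strips).** A *strip* is a totally ordered $\Sigma$-structure $P$ with additional unary predicates that partition it into a sequence of non-empty classes

$$D_1,\dots,D_w,\ X,\ U_1,\dots,U_w,$$

such that every tuple of a $\Sigma$-relation lies within two consecutive classes. The classes need not be intervals of the order.

The *lower collar* is the ordered $\Sigma$-structure induced on $\bigcup_tD_t$, with predicates $L_1,\dots,L_w$ interpreted as $D_1,\dots,D_w$. The *upper collar* is defined in the same way from $U_1,\dots,U_w$. An element is *inner* if it lies outside the first $r$ and the last $r$ classes.

### 5.2 Stacking and Gluing

The two steps of Section 2.2 correspond to the following lemmas.

**Lemma 5.3 (Stacking).** *There is an inductive strip $P$ with isomorphic collars and a unique marked element $a$, such that:*

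- **(P1)** *$B_{h+r}(a)\subseteq X$, and $P[B_{h+r}(a)]\equiv M[B_{h+r}(a)]$ as $\Sigma$-structures;*
- **(P2)** *every inner element that satisfies some $\theta\in\Theta$ lies in $B_h(a)$.*

Given an isomorphism $\sigma$ from the upper collar to the lower one, let $G$ be the quotient of $P$ that identifies each $u$ with $\sigma(u)$. Let $\pi\colon P\to G$ be the projection. The $\Sigma$-relations of $G$ are the images of those of $P$.

**Lemma 5.4 (Gluing).** *Let $G$ be obtained in this way from an inductive strip $P$.*

1. *Every element of $G$ is the image of an inner element of $P$ that satisfies the same $r$-local $\Sigma$-formulas.*
2. *There is a total order $<$ on $G$ that satisfies $\xi_{\min}[\psi]$ and $\xi_{\max}[\psi]$ for every $\psi(x,\bar y)$ over $\Sigma\cup\{<\}$ with quantifier rank at most $q$ and $|\bar y|<q$.*

*Proof of Theorem 5.1.* Balls are definable, so the "only if" direction follows from Lemma 4.4(2).

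For the converse, first let $M$ be connected. If it is a ball, there is nothing to prove. Otherwise we are in the setting of Section 5.1, and the two lemmas provide $P$ and $G$. We show that $G\models\varphi$.

No element of $X$ is identified with another element. Hence a tuple of $G$ that contains $\pi(z)$, for $z\in X$, is the image of a tuple of $P$ that contains $z$. By (P1) and induction on the radius, $\pi$ maps the ball of radius $h+r$ around $a$ isomorphically onto the corresponding ball of $G$. Writing $a$ also for $\pi(a)$, we obtain

$$G[B_{h+r}(a)]\equiv M[B_{h+r}(a)].$$

For each of our basic local sentences, having witnesses inside $B_h(a)$ is a first-order property of this ball. This follows from (F4), because two elements are at distance greater than $2r'$ exactly when their balls of radius $r'$ are disjoint.

A basic sentence that is true in $M$ has witnesses in $B_h(a)$, so it is true in $G$. Consider one that is false in $M$. By Lemma 5.4(1) and (P2), any witnesses for it in $G$ would lie in $B_h(a)$, so it is false in $G$ too. Thus $G\models\varphi$.

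Since $\varphi$ was arbitrary and $q$ can be arbitrarily large, Lemma 5.4(2) shows that every finite subset of $\mathrm{Th}(M)\cup\mathtt{Ind}[<]$ is satisfiable. By compactness, $M$ is resistant.

Finally, let $M$ be any structure whose balls are resistant. Its connected components are resistant by the above. By (F2), each sentence true in $M$ holds in a finite union of components, and this union is resistant by Lemma 4.4(1). Compactness again shows that $M$ is resistant. ∎

*Proof of Lemma 5.3.* For each $k\ge1$, we first build an inductive strip $P_k$ that satisfies (P1) and (P2) and has $\equiv_k$-equivalent collars.

Let $n$ be the number of $\equiv_k$-classes over $\Sigma\cup\{<,L_1,\dots,L_w\}$. Put

$$i_m=h+r+m(w+1)\quad(0\le m\le n),\qquad R=i_n+w.$$

Since the balls around $a$ are resistant, there is an inductive $(N,<)$ with $N\equiv M[B_R(a)]$. The levels $0,\dots,R$ are definable in $N$ and partition it into non-empty sets. Write $N[i,j]$ for the ordered substructure on the levels from $i$ to $j$.

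Let $W_i$ be $N[i+1,i+w]$, with $L_t$ interpreted as level $i+t$. By the pigeonhole principle there are $i<j$ among $i_0,\dots,i_n$ such that $W_i\equiv_kW_j$. Note that $i+w<j$. Define

$$P_k\ =\ N[0,\,j+w]\ +\ 2^k\cdot N[i+1,\,j+w].$$

Let $U_t$ consist of level $j+t$ in every summand. Let $D_t$ consist of level $i+t$ in every summand except the first. Let $X$ be the rest. Then $P_k$ is a strip, and it is inductive by Lemma 4.2. Its upper collar is $(2^k+1)\cdot W_j$ and its lower collar is $2^k\cdot W_i$. These are $\equiv_k$-equivalent by (F1) and (F2).

Only the first summand contains the marked element, and its levels up to $j\ge h+r$ lie in $X$. This gives (P1).

For (P2), let $p$ be an inner element, and let $b\in N$ be the element it copies. The summand of $p$ contains a copy of all of $B_r(b)$, so $p$ and $b$ satisfy the same $r$-local formulas. Moreover, $b$ has level at most $R-r$. By (F4) and the choice of $h$, in $M[B_R(a)]$ every element of level at most $R-r$ that satisfies some $\theta\in\Theta$ has level at most $h$. This statement is first-order, so it holds in $N$. Hence if $p$ satisfies some $\theta\in\Theta$, then $b$ has level at most $h\le i$. Such a $p$ belongs to the first summand and lies in $B_h(a)$.

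Now take an ultraproduct of the strips $P_k$ by a non-principal ultrafilter. Being an inductive strip with a unique marked element, together with (P1) and (P2), is expressed by a set of sentences that does not depend on $k$. The ultraproduct therefore has these properties, and its collars are elementarily equivalent. By (F3), they have isomorphic ultrapowers by a common ultrafilter. The ultrapower of the whole strip by this ultrafilter is the required $P$. ∎

*Proof of Lemma 5.4.* The quotient $G$ is partitioned into *blocks*

$$C_0=\pi(X),\qquad C_t=\pi(U_t)=\pi(D_t)\quad(1\le t\le w).$$

We view the blocks as a cycle of length $w+1$. Consecutive classes of $P$ project to consecutive blocks of this cycle.

We first replace the total order by a relation that respects locality. Let $\lhd$ be the restriction of $<$ to pairs within one class of $P$. Let $P^\circ$ consist of the $\Sigma$-relations of $P$, the relation $\lhd$, and a unary predicate for each set $\pi^{-1}(C_t)$. Then $P^\circ$ is definable in $P$, and $\sigma$ is an isomorphism between its substructures on the two collars. Let $G^\circ$ be the image of $P^\circ$ under $\pi$. Every tuple of $P^\circ$ lies within two consecutive classes, and every tuple of $G^\circ$ lies within two consecutive blocks.

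Since $\sigma$ preserves the order, $\lhd$ totally orders each block. We order $G$ first by block index and then by $\lhd$. This order $<$ has a quantifier-free definition in $G^\circ$.

*Cutting the cycle.* For $1\le t\le w$, put

$$Y_t=D_{t+1}\cup\dots\cup D_w\cup X\cup U_1\cup\dots\cup U_{t-1}.$$

We claim that $\pi$ restricts to an isomorphism from $P^\circ[Y_t]$ to $G^\circ[G\setminus C_t]$. The restriction is a bijection and preserves relations. Conversely, a tuple of $G^\circ$ that avoids $C_t$ is the image of a tuple $\bar p$ of $P^\circ$ that avoids $D_t\cup U_t$. As $\bar p$ lies within two consecutive classes, it lies entirely in $Y_t$, entirely in the classes before $D_t$, or entirely in the classes after $U_t$. In the last two cases, $\sigma^{-1}(\bar p)$ or $\sigma(\bar p)$, respectively, is a tuple of the same relation that lies in $Y_t$ and has the same image. This proves the claim.

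Call a block *far from $C_t$* if their distance on the cycle exceeds $r$. Suppose that the entries of a tuple $\bar g$ lie in such blocks, and let $\bar p$ be its preimage in $Y_t$. Each entry of $\bar p$ is more than $r$ classes away from both $D_t$ and $U_t$, and is therefore inner. Furthermore, $B_r(\bar p)\subseteq Y_t$ and $B_r(\bar g)\subseteq G\setminus C_t$. This holds whether distances are measured in $P^\circ$ and $G^\circ$ or in their $\Sigma$-reducts. In either reading, the claim and (F4) give:

$$\bar p\text{ and }\bar g\text{ satisfy the same }r\text{-local formulas.}\tag{2}$$

Given at most $q$ blocks, at most $q(2r+1)<w$ blocks are within distance $r$ of them. So there is some $t\geq 1$ such that all the given blocks are far from $C_t$. Applying this to a single block proves part 1.

*Induction.* Let $\psi(x,\bar y)$ be as in part 2. Substitute the quantifier-free definition of $<$ and apply (F5) in the vocabulary of $G^\circ$. Then replace each basic local sentence by its truth value in $G^\circ$. This yields an $r$-local formula $\psi'(x,\bar y)$ that is equivalent to $\psi$ in $G^\circ$.

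Fix parameters $\bar b$ and a block $C$. Choose $t\geq1$ such that $C$ and the blocks of $\bar b$ are far from $C_t$. Let $C'$ and $\bar b'$ be their preimages in $Y_t$. By (2), $\pi$ is an order-preserving bijection

$$\{p\in C'\mid P^\circ\models\psi'(p,\bar b')\}\ \longrightarrow\ \{g\in C\mid (G,<)\models\psi(g,\bar b)\}.$$

The set on the left is definable in the inductive structure $P$. So the set on the right is empty or has a least and a greatest element. As $G$ is a finite union of blocks, the same holds for the whole set defined by $\psi(x,\bar b)$. ∎

## 6 Sparse Counter-Models

Theorem 5.1 immediately shows that locally finite structures are resistant. We now allow infinite degrees. Call a structure *sparse* if its Gaifman graph contains no subdivision of the countably infinite complete graph. Examples include structures whose Gaifman graph is planar, has finite treewidth, or has only finitely many vertices of infinite degree.

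**Theorem 6.1.** *Every sparse structure over a finite vocabulary is resistant.*

*Proof.* Suppose that $M$ is not resistant. By passing to an elementary substructure, we may assume that its domain is $\{b_1,b_2,\dots\}$. We find a subdivided infinite clique in its Gaifman graph $H$.

Define non-resistant structures $M_0=M,M_1,M_2,\dots$ as follows. Each is necessarily infinite. Start from $M_{n-1}\ominus b_n$, or from $M_{n-1}$ if $b_n$ is no longer present. This structure is not resistant, by Lemma 4.4(3). By Theorem 5.1 it has a non-resistant ball, which we take as $M_n$.

The domains $A_1\supseteq A_2\supseteq\cdots$ of these balls are infinite and have empty intersection. Each graph $H[A_n]$ has a rooted spanning tree $T_n$ of finite height. Choose distinct elements $u_n\in A_n$.

The tree $T_n$ contains $u_m$ for all $m\ge n$. Let $v_n$ be a deepest vertex of $T_n$ whose subtree contains infinitely many of the $u_m$. The subtree of each child of $v_n$ contains only finitely many of them. Hence there are infinitely many paths from $v_n$ to distinct elements $u_m$ that pairwise share only $v_n$.

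Let $F$ be a finite set of vertices that contains neither $v_n$ nor $v_{n'}$. Choose $m$ with $A_m\cap F=\emptyset$. All but finitely many of the paths from $v_n$ avoid $F$ and end in $A_m$, and the same holds for $v_{n'}$. Since $H[A_m]$ is connected, $v_n$ and $v_{n'}$ are connected in $H-F$.

There are infinitely many distinct $v_n$, because $v_n\in A_n$ and $\bigcap_nA_n=\emptyset$. We can now build the subdivision greedily. At each stage, choose an unused $v_n$ as a new branch vertex. Join it to each earlier branch vertex in turn, by a path that avoids all other vertices used so far. ∎

Forbidding only infinite cliques would not suffice.

**Claim 6.2 (Tightness).** *For every $d\ge0$, the infinite clique with each edge subdivided $d$ times is the Gaifman graph of a non-resistant structure.*

*Proof.* Mark the branch vertices $v_0,v_1,\dots$, and direct the path between $v_i$ and $v_j$ towards the larger index. Directed paths of length $d+1$ define an order on the marked vertices that has no maximal element. The same is true in every elementarily equivalent structure, so Lemma 4.3 excludes an inductive expansion. ∎

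Thus, for a class of graphs closed under topological minors, all structures with Gaifman graph in the class are resistant exactly when the class omits the countably infinite clique.

We next state the consequence for the two semantics of [7]. Let $\delta$ say that $\prec$ has a greatest element and that every non-minimal element has an immediate predecessor. For instance, $\delta$ holds for the rounds of a protocol up to the current one.

**Corollary 6.3 (Incompleteness).** *Let $\varphi$ be positive, and suppose that $\varphi\wedge\mathtt{po}[\prec]$ has a sparse model, where $\prec$ counts towards the Gaifman graph. Then $\{\varphi,\delta\}\cup\mathtt{Ind}[\prec]$ is satisfiable. If moreover $\varphi\wedge\mathtt{to}[\prec]$ has no finite model, then $\varphi\wedge\delta\wedge\mathtt{to}[\prec]$ is unsatisfiable under both finite-domain and well-founded semantics, but no induction axioms refute it.*

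*Proof.* The first statement follows from Theorem 6.1 and Claim 4.5, since $\mathtt{Ind}[\prec]$ implies $\delta$. The second follows because a well-order that satisfies $\delta$ is finite. ∎

The corollary applies to the running example (1), using the infinite binary tree with the empty partial order. Theorem 5.1 also applies to models that are not sparse.

**Example 6.4 (No Shortest List).** Let $E$ be an equivalence relation whose classes represent lists sorted by $\prec$. Consider the equivalence axioms together with

$$\forall x,y.\ E(x,y)\to E(f(x),f(y))\wedge\big(x\approx y\vee(x\prec y\wedge f(x)\prec f(y))\vee(y\prec x\wedge f(y)\prec f(x))\big),$$

$$\forall y\,\exists x,z.\ E(y,z)\wedge E(f(x),z)\wedge\forall x'.\ \big(E(x,x')\to f(x')\prec z\big).$$

These sentences use $\prec$ only positively. They say that for every list, some list embeds in a proper initial segment of it. They have no well-ordered model, since some list would have least order type.

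Now take the structure on $\{(n,i)\mid 0\le i\le n\}$ whose lists are given by the first coordinate, with $f(n,i)=(n+1,i)$. Let $\prec$ compare second coordinates within each list. In a non-principal ultrapower over $\mathbb N$, the connected component of an infinite list satisfies the sentences. Its balls are ultraproducts of finite structures, so it is resistant by Lemma 4.4(1) and Theorem 5.1. By Claim 4.5, no induction axioms for a total order $\prec$ refute these sentences.

## 7 The Power of Induction in Specific Fragments

In OSC, induction refutes every formula that has no finite model [7]. The following fragments lie at the opposite extreme, although each contains satisfiable sentences without finite models. Here $C^2$ has unary and binary relation symbols, equality, two variables and counting quantifiers.

**Theorem 7.1 (Conservativity).** *Let $\chi$ be a satisfiable sentence that does not contain $\prec$. Then $\{\chi\}\cup\mathtt{Ind}[\prec]$ is satisfiable in each of the following cases.*

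1. *The vocabulary of $\chi$ consists of unary relations, constants and one unary function.*
2. *The vocabulary of $\chi$ consists of unary relations, constants and unary functions, and $\chi$ implies that all the functions are injective.*
3. *The sentence $\chi$ belongs to $C^2$.*

For the second theorem we recall the single-sorted universal form of OSC, denoted $\mathrm{OSC}^\star$, to which [6, 7] reduce the whole fragment. Its formulas have the form $\varphi\wedge\mathtt{to}[\prec]$. Here $\varphi$ is in negation normal form and uses one variable $x$, quantified only universally. All its function and relation symbols other than $\prec$ are unary, and its non-ground terms are of the form $x$ or $f(x)$.

The *characterization* of an element records the unary relations that hold of $x$ and of each $f(x)$. It also records how these terms compare with each other and with the ground terms occurring in $\varphi$, including subterms. The axioms $\Xi^\varphi=\Xi^\varphi_{\min}\wedge\Xi^\varphi_{\max}$ of [7] ensure that every realized characterization has a least and a greatest element.

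**Theorem 7.2 (Optimality of the Finite Axiom Set).** *Let $\varphi\wedge\mathtt{to}[\prec]\in\mathrm{OSC}^\star$. Let $\chi$ be a $C^2$ sentence that does not contain $\prec$ but may share unary relations with $\varphi$. Then*

$$\{\varphi,\chi\}\cup\mathtt{Ind}[\prec]\text{ is satisfiable}\iff\varphi\wedge\chi\wedge\mathtt{to}[\prec]\wedge\Xi^\varphi\text{ is satisfiable}.$$

*This condition is decidable. It does not imply that $\varphi\wedge\chi$ has a finite model.*

*Proof of Theorem 7.1.* In case 1, every finite subgraph of the Gaifman graph of a model has at most as many edges as vertices, so there is no subdivided $K_4$. In case 2, the Gaifman graph has bounded degree. Theorem 6.1 applies in both cases.

In case 3, we may assume that $\chi$ has an infinite model, since finite models are resistant. We use the normal form for $C^2$ [10, 14]. It provides a sentence $\chi^*$ over a larger vocabulary of unary and binary relations, of the form

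$$\forall x.\,\alpha(x)\ \wedge\ \forall x,y.\,(x\approx y\vee\beta(x,y))\ \wedge\ \bigwedge_i\forall x\,\exists^{=c_i}y.\,(x\not\approx y\wedge F_i(x,y)),$$

with $\alpha$ and $\beta$ quantifier-free. The sentence $\chi^*$ implies $\chi$, and every infinite model of $\chi$ expands to a model of $\chi^*$.

Let $M\models\chi^*$ be infinite, and put $m=\sum_ic_i$. Draw an arc $u\to v$ when $u\ne v$ and some $F_i(u,v)$ holds. Every element has at most $m$ outgoing arcs. The *type* of an element is the set of one-variable atoms it satisfies. The *link* of a pair of distinct elements is the set of binary atoms that hold between them. A pair is *silent* if it has no arc in either direction.

Let $A_0$ be a finite set that contains all elements of finitely realized types and $m$ elements of each infinitely realized type. Let $A$ consist of $A_0$ and its out-neighbors. We make $M$ sparse in two steps.

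First, consider each pair $u,v\notin A$ with $u\to v$ and $v\not\to u$. Choose $v'\in A_0$ of the same type as $v$ with $u\not\to v'$. For a fixed $u$, we choose distinct $v'$ for distinct $v$, which is possible because $u$ has at most $m$ outgoing arcs. The pair $(u,v')$ is silent, since $u\notin A$. Give it the link of $(u,v)$.

Second, erase the link of every pair outside $A$ that does not have arcs in both directions. Mark $A$ with a fresh predicate, and call the result $M'$.

Every element keeps its type and its number of $F_i$-successors. Hence $M'$ satisfies $\chi^*$, except that $\beta$ may fail on silent pairs outside $A$. Only the elements of $A$ can have infinite degree, so $M'$ is sparse. By Theorem 6.1, there is an inductive $(N,<)$ with $N\equiv M'$.

For any two types $\tau,\tau'$ that are infinitely realized in $M$, possibly equal, $M$ has a silent pair of these types. Indeed, take disjoint sets of $n>2m$ elements of the two types. Of the $n^2$ pairs between them, at most $2mn$ are not silent. Fix the link of one silent pair for each $(\tau,\tau')$.

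In $N$, every element outside the marked set has one of these types. Give each silent pair $u<v$ outside the marked set the link fixed for its types. The resulting structure satisfies $\chi^*$. It is definable in $(N,<)$ and hence inductive. Interpreting $\prec$ as $<$ completes the proof. ∎

*Proof of Theorem 7.2.* The implication from left to right is immediate. For the converse, let $M$ satisfy the sentence on the right.

We first redirect the functions, as in the completeness proof of [7]. For an element $e$, let $e^-$ and $e^+$ be the least and greatest elements with the same characterization. Put

$$f'(e)=\begin{cases}f(e^-)&\text{if }f(e)\prec e,\\ e&\text{if }f(e)=e,\\ f(e^+)&\text{if }e\prec f(e).\end{cases}$$

The value of a ground term of $\varphi$ is alone in its characterization, so ground terms keep their values.

Every element also keeps its characterization. If $f(e)\prec e$, then $f'(e)\prec e^-\preceq e$, and the other side is symmetric. This preserves comparisons with $e$ and between images on different sides of $e$. Unary relations, comparisons with ground terms, and comparisons between images on the same side are inherited from $e^-$ or $e^+$. The truth of $\varphi$ depends only on the ground literals and on which characterizations are realized, so $\varphi$ still holds. So does $\chi$, which mentions no function.

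Let $F$ be the finite set consisting of the values of the ground terms and all elements $f(e^-)$ and $f(e^+)$. Then $f'(e)\in F\cup\{e\}$ for all $f$ and $e$. The *profile* of $e$ records

- the unary relations of $\varphi$ that hold of $e$,
- how $e$ compares with each element of $F$, and
- for each $f$, either the value $f'(e)\in F$ or the fact that $f'(e)=e\notin F$.

Given the structure induced on $F$, the profile determines the characterization.

Introduce a fresh unary predicate for each realized profile. Let $\chi'$ be $\chi$ together with three assertions: these predicates partition the domain into non-empty sets, those for elements of $F$ are singletons, and all of them agree with the unary relations they record. Then $\chi'$ is a satisfiable $C^2$ sentence. By Theorem 7.1 it has an inductive model $(N,<)$.

Identify $F$ with the corresponding singletons of $N$. Interpret the constants as in $F$ and the functions as the profiles prescribe. Define $\prec$ by comparing positions relative to $F$ first and using $<$ to break ties. The result has the same ground literals and realizes the same characterizations as $M$, so it satisfies $\varphi\wedge\chi$. It is definable in $(N,<)$, so it satisfies $\mathtt{Ind}[\prec]$ by Lemma 4.3.

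For decidability, note that $|F|$ has a bound computable from $\varphi$. There are therefore finitely many choices of a structure on $F$ together with a set of profiles over it. Each choice determines the truth value of $\varphi$ and a sentence $\chi'$. By the argument above, the condition in the theorem holds exactly when some choice makes $\varphi$ true and $\chi'$ satisfiable. Satisfiability in $C^2$ is decidable [10].

Finally, take $\varphi=\top$ and let $\chi$ be the relational form of the running example,

$$\forall x\,\exists^{=2}y.\,\mathit{Child}(x,y)\ \wedge\ \forall y\,\exists^{\le1}x.\,\mathit{Child}(x,y).$$

The condition holds by Theorem 7.1, but $\chi$ has no finite model. ∎

## 8 Related Work

**Completeness of Induction Axioms.** The OSC fragment was introduced by Elad, Padon and Shoham [6], and the completeness of induction axioms for it is the main theorem of [7]. Later work extends decidability under standard semantics to other order axioms, including prefix orders [8]. For vocabularies consisting of a total order and unary predicates, Doets [4] proved that definable induction captures well-ordered and finite models. Our results show that such completeness theorems cannot extend to any fragment containing a sentence that meets both hypotheses of Corollary 6.3, conjoined with $\delta$ in the well-founded case.

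**Pseudo-Finite Sets.** The closest earlier construction is due to Meir [13]. He builds a definably complete ordered structure in which a closed, bounded, discrete set has a definable injection that is not surjective. His map is a cyclic shift of infinite order, altered on one tail, and he verifies the example by quantifier elimination. The idea of hiding a mismatch of sizes along a long cycle is already present there. We use bands of an arbitrary structure in place of copies of a linear order, and Gaifman's theorem in place of quantifier elimination. The proof therefore needs no description of the definable sets. The absorption of one extra copy in Lemma 5.3 is in the spirit of the Eilenberg–Mazur swindle.

**Bounded Arithmetic.** Ajtai [1, 2] proved that the pigeonhole and modular counting principles are independent of bounded induction, even with addition and multiplication. For those particular principles his results are stronger than ours. Riis [15] treats arbitrary sentences with an infinite model, but with essentially existential induction. Theorem 6.1 allows induction formulas of any complexity, at the price of a sparse model and no arithmetic. Some restriction on arithmetic is necessary: the running example violates the weak pigeonhole principle, which Paris, Wilkie and Woods [12] proved in $I\Delta_0+\Omega_1$.

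**Sparse Structures and Two-Variable Logic.** The alternation of balls and deletions in Theorem 6.1 is modeled on the splitter game of Grohe, Kreutzer and Siebertz [11], except that our radii may grow. Redirecting one-way witnesses and filling in silent pairs are standard techniques for $C^2$ [10, 14]. We use them to obtain a sparse structure to which Theorem 6.1 applies.

## 9 Conclusion

We have shown that order induction can refute the theory of a structure only if it can refute the theory of one of its balls, and only if its Gaifman graph contains a subdivided infinite clique. A positive negated VC with a sparse partially ordered model therefore cannot be refuted by a better search for induction axioms. It needs a different principle, such as counting, or a specification that ties the order more closely to the system.

Two questions remain. Theorem 6.1 and Claim 6.2 do not settle which graphs carry a non-resistant structure when all their subdivided infinite cliques have paths of unbounded length. More generally, Lemma 4.3 and its analogue for tuples give a necessary condition for resistance: every definable partial order on a non-empty definable set has a maximal element. We do not know whether this condition is also sufficient.
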